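\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Waiting Too Long for Users that React:\\ The Worst-Case Regret of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meshram, Gopalan and Manjunath modeled a user who tires of a recommended item as a partially observable Markov decision process with two parameters, a recovery rate and a response probability. They proposed a Thompson sampling algorithm that learns how long to wait between recommendations, and showed that its regret is logarithmic for each user in a finite class. We determine how the algorithm performs in the worst case over users. With the uniform prior, its worst-case regret over $T$ steps is $T/(\log T)^{2/3+o(1)}$; we prove both the lower and the upper bound. There is a user who should receive $T/2$ recommendations and, with probability tending to one, receives at most $(\log T)^{4/3+o(1)}$. We then show that an essentially arbitrary change of the prior on the recovery rate, even one tuned to $T$, leaves the regret at $T^{2/3-o(1)}$ or more. An optimistic algorithm has regret $O(\sqrt{T}\log T)$ for all users, so the loss is caused by the sampling rule.
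\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommendation system must decide how often to repeat an item. A listener who has just heard a song may want it again in an hour, or only after a month, and the system sees nothing except whether each recommendation is accepted. Meshram, Gopalan and Manjunath \cite{MGM16} describe this by a two-state partially observable Markov decision process (POMDP). A recommendation puts the user in a state of low interest, in which she accepts with probability $\rho$. While left alone, she returns to high interest with probability $q$ per step. The learning algorithm of \cite{MGM16} is a form of Thompson sampling (TS). It draws $(q,\rho)$ from the posterior, waits for the time that is optimal for the draw, recommends, and updates the posterior.

The guarantee in \cite{MGM16} is for a finite parameter set and a fixed user. It says that the number of suboptimal waits grows logarithmically, and an accompanying result bounds the leading coefficient with no explicit factor for the number of candidate waits. This suggests that the algorithm might serve all users well without being told their time scale. The uniform prior on the unit square, which is among the priors that \cite{MGM16} allows, is the natural choice for that purpose. In ordinary Bernoulli bandits, TS with the uniform prior is indeed nearly minimax optimal \cite{AG13}.

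There are two obstacles here. First, a draw that favors a long wait is followed for longer than one that favors a short wait. Second, responses collected over a period of length $t$ say little about recovery rates below $1/t$. As long as the system doubts that frequent recommendations are worthwhile, each disappointing response can be explained by a still slower recovery. The waits then grow almost exponentially, and the responses that would settle the doubt arrive more and more rarely.

We measure the cost of this effect. Our contributions are the following.
\begin{enumerate}
\item With any prior density bounded above and below, TS has worst-case regret at least $T/(\log T)^{2/3+o(1)}$. The bound also holds on fine finite grids that satisfy the assumptions of \cite{MGM16}.
\item For the same densities, the regret is at most $T/(\log T)^{2/3-o(1)}$ for every user. The exponent $2/3$ is therefore exact.
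\item If the prior on $\rho$ is comparable to the uniform one, then under a mild condition no prior on $q$ gives worst-case regret below order $T^{2/3}/(\log T)^{5/3}$.
\item For comparison, an optimistic algorithm has regret $O(\sqrt T\log T)$ on the whole square.
\end{enumerate}

\subsection{Related Work}

TS originates in \cite{Thompson33}. The analysis in \cite{MGM16} follows the instance-dependent method of \cite{GMM14,GM15}. Later bounds for TS in restless bandits \cite{JT19,JAT19} and in POMDPs with continuous parameters \cite{JJN21} are Bayesian, that is, averaged over the prior. Those algorithms use episodes of fixed length or limit their growth as in \cite{OGNJ17}. Rewards that recover with the time since the last play are studied in \cite{KI18,PG19,PCS22}. Hira et al.\ \cite{HBAV26} prove a linear worst-case lower bound for all algorithms on a broad class of bandits with hidden states. No such bound holds for the model of \cite{MGM16}, by our fourth result.

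Several failures of TS are known. It can have a suboptimal logarithmic constant \cite{LS17}, and it suffers when the prior gives the truth little weight \cite{LL16}. Some noninformative priors give polynomial regret for Gaussian arms of unknown variance \cite{HT14}. Linear or nearly linear regret is shown in \cite{HB20,ZC21} with a dimension that grows with the horizon. Our lower bound has two parameters, binary responses and the uniform prior, and it comes with a matching upper bound.

The closest idea is due to Osband and Van Roy \cite{OVR16}. They observed that the usual analysis of posterior sampling breaks down when episode lengths depend on the model. Their example refutes a step in a proof and does not give a regret lower bound. We show that this dependence causes nearly linear regret in the algorithm of \cite{MGM16}. We know of no earlier worst-case bound, upper or lower, for that algorithm.

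Section~\ref{sec:model} fixes the model and the algorithm. Sections~\ref{sec:wait} and~\ref{sec:posterior} describe the optimal wait and the posterior. Section~\ref{sec:main} states the regret bounds, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendix.

\section{Model Description and Preliminaries}
\label{sec:model}

We use the single-arm model of \cite{MGM16}, started in the low-interest state. A step without a recommendation earns a known subsidy $\lambda\in(0,1)$. Let $\theta=(q,\rho)\in[0,1]^2$. A recommendation made after a \emph{wait} of $k\ge1$ idle steps earns a Bernoulli reward with mean
\[
 f_\theta(k)=1-(1-\rho)(1-q)^k
\]
and resets the state. Repeating the wait $k$ earns $\lambda+h_\theta(k)$ per step, where
\[
 h_\theta(k)=\frac{f_\theta(k)-\lambda}{k+1}.
\]
Let $g(\theta)=\sup_{k\ge1}h_\theta(k)\ge0$. For $q>0$ the supremum is attained, and $k(\theta)$ denotes the smallest maximizer. This is the policy $k_{opt}$ of \cite[Theorem 2]{MGM16}.

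TS starts from a prior $\Pi$. In epoch $n=1,2,\ldots$ it draws $\theta_n$ from the current posterior, waits $k_n=k(\theta_n)$ steps, recommends, and observes the reward $Y_n$. We write $\mathcal F_n$ for the history of the first $n$ epochs, and put
\[
 t_n=\sum_{i\le n}(k_i+1),\qquad S_n=\sum_{i\le n}Y_i .
\]
The number of recommendations by time $T$ is $Q_T=\max\{n:t_n\le T\}$. A star marks quantities of the true model $\theta^*$. The regret is $R_T(\theta^*)=\E\,\mathcal R$, where
\begin{equation}
 \mathcal R=Tg^*-\sum_{n\le Q_T}\bigl(f^*(k_n)-\lambda\bigr).
 \label{eq:regret}
\end{equation}
This differs by at most $1$, the effect of an unfinished cycle, from the expectation of the regret in time steps defined in \cite{MGM16}. We always have $\mathcal R\le 2T$.

We consider the following priors, for a fixed $M\ge2$.

\begin{assumption}
\label{ass:prior}
The prior $\Pi$ has a density with values in $[1/M,M]$ with respect to $\bar\Pi=\nu\otimes\mathrm{Unif}[0,1]$. Here $\nu$ is a distribution for $q$ on $(0,1)$ with $\nu(q\le 1/2)\ge1/M$.
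\end{assumption}

We call $\Pi$ \emph{flat} if $\nu$ is uniform. Let $\pi_n$ be the posterior after $n$ epochs computed from $\bar\Pi$. Then
\begin{equation}
 M^{-2}\pi_n(\cdot)\le\prob{\theta_{n+1}\in\cdot\mid\mathcal F_n}\le M^2\pi_n(\cdot).
 \label{eq:compare}
\end{equation}

\noindent\emph{Notation.} The positive constants $c,C$ depend only on $\lambda$ and $M$, and may change from line to line. The horizon $T$ is larger than such a constant, and $\ell=\log T$. The symbol $\preceq$ denotes stochastic order. We mostly use the coordinates
\[
 a=-\log(1-\rho),\qquad u=-\log(1-q),
\]
and set $b=-\log(1-\lambda)$. Thus $f_\theta(k)=1-e^{-a-uk}$, and the uniform prior has density $e^{-a-u}$.

Two standard inequalities are used repeatedly. By Ville's inequality, a nonnegative supermartingale that starts at or below $1$ ever exceeds $x$ with probability at most $1/x$. For the Chernoff bound, suppose that each of $n$ adapted events has conditional probability at least $p$, until some stopping time. Then, except with probability $e^{-np/8}$, either that time is reached or at least $np/2$ of the events occur.

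\section{Single Arm: Size of the Optimal Wait}
\label{sec:wait}

When $\rho$ is slightly below $\lambda$ and $q$ is very small, the optimal wait has order $\sqrt{\lambda-\rho}/q$. This square root is the source of the exponent $2/3$ in our first two theorems.

\begin{lemma}
\label{lem:wait}
There is a constant $U\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $h_\theta(k)\ge h_\theta(k-1)$, then $a+uk\le U$ and $(uk)^2\le C(b-a+u)$.
\item[(b)] If $k=k(\theta)$, then $a+uk\ge b+\frac12\min(1,uk)$. If also $uk\le1$, then $(uk)^2\ge2(b-a)$.
\item[(c)] We have $g(\theta)\le\max(\rho-\lambda,q)$. If $f_\theta(1)\ge(2+\lambda)/3$, then the wait $1$ is optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $h_\theta(j+1)-h_\theta(j)$ has the sign of $e^{-a-uj}(1+(j+1)q)-e^{-b}$.

For (a), take $j=k-1$ and use $q\le u$ to get
\[
 a+u(k-1)\le b+\log(1+uk).
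\]
Since $k-1\ge k/2$, this bounds $a+uk$ by a constant $U$. On $[0,U]$ we have $x-\log(1+x)\ge cx^2$, which gives the second claim.

For (b), take $j=k$. We have $(k+1)q\ge(k+1)u/(1+u)\ge\min(1,uk)$, so
\[
 a+uk\ge b+\log\bigl(1+\min(1,uk)\bigr).
\]
Now use $\log(1+x)\ge x-x^2/2\ge x/2$ on $[0,1]$.

Part (c) follows from $f_\theta(k)\le\rho+qk$, and from $h_\theta(k)\le(1-\lambda)/3$ for $k\ge2$.
\end{proof}

\section{Thompson Sampling: Shape of the Posterior}
\label{sec:posterior}

The posterior $\pi_n$ is proportional to
\begin{equation}
 e^{-a}\prod_{i:Y_i=0}e^{-a-uk_i}\prod_{i:Y_i=1}(1-e^{-a-uk_i})\,da\,\nu(du).
 \label{eq:posterior}
\end{equation}
We compare it with the posterior of a learner who knows that $q=0$. Given $\mathcal F_n$, let $A_n$ be a random variable with
\[
 1-e^{-A_n}\sim\mathrm{Beta}(S_n+1,\,n-S_n+1).
\]
Put $\bar S_n=\max(S_n,1)$ and $\xi_n(u)=\sum_{i\le n}Y_i(1-e^{-uk_i})$.

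\begin{lemma}
\label{lem:shape}
The following hold under $\pi_n$, for every history.
\begin{enumerate}
\item[(a)] Conditionally on $u$,
\begin{gather*}
 \rho\preceq\mathrm{Beta}(S_n-\xi_n(u)+1,\,n-S_n+1),\\
 a\preceq A_n\preceq a+ut_n/\bar S_n .
\end{gather*}
\item[(b)] If $\nu$ is uniform, $u$ stochastically dominates an exponential variable of rate $1+t_n$.
\item[(c)] If $\nu$ is uniform, let $m_n$ be the density of $u$ and $v_n$ its median. Then $m_n\ge m_n(0)/2$ on $[0,v_n]$, and $\pi_n(u\le sv_n)\le s$ for $0\le s\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(z)=1/(e^z-1)$. The conditional log-density of $a$ has derivative $\sum_iY_i\psi(a+uk_i)-(n-S_n+1)$. If instead $\rho\sim\mathrm{Beta}(S+1,n-S_n+1)$, the derivative is $S\psi(a)-(n-S_n+1)$. The function $\psi$ is convex and decreasing, and $\psi(a+x)\le e^{-x}\psi(a)$. Hence
\begin{align*}
 S_n\psi(a+ut_n/\bar S_n)&\le\sum_iY_i\psi(a+uk_i)\\
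 &\le(S_n-\xi_n(u))\psi(a).
\end{align*}
So each comparison in (a) has a monotone density ratio, which implies stochastic order. Similarly, $m_n(u)e^{(1+t_n)u}$ is nondecreasing by \eqref{eq:posterior}, which gives (b).

For uniform $\nu$, the density in \eqref{eq:posterior} is log-concave in $(a,u)$. Marginals of log-concave densities are log-concave \cite{Prekopa73}, so $m_n$ has a nondecreasing hazard rate. For $x\le y\le v_n$ this gives $m_n(y)\ge m_n(x)\pi_n(u\ge y)\ge m_n(x)/2$. Consequently
\[
 \pi_n(u\le sv_n)=s\int_0^{v_n}m_n(sy)\,dy\le 2s\int_0^{v_n}m_n=s.\qedhere
\]
\end{proof}

Let $L_n(\theta)$ be the likelihood of the first $n$ responses under $\theta$, divided by their likelihood under $\theta^*$. Define
\[
 W_n=\int L_n\,d\bar\Pi,\qquad V_n(\theta)=\sum_{i\le n}\bigl(f_\theta(k_i)-f^*(k_i)\bigr)^2 .
\]
The next lemma adapts a standard covering argument for likelihood ratios; see, e.g., \cite{LCSJ22}.

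\begin{lemma}
\label{lem:lik}
Each statement below is simultaneous over all $n$ with $t_n\le T$.
\begin{enumerate}
\item[(a)] For any algorithm, with probability at least $1-1/T$, we have $\log L_n(\theta)+V_n(\theta)\le9\ell$ for all $\theta$.
\item[(b)] For TS, with probability at least $1-C/T$, we have $V_n(\theta_{n+1})\le11\ell-\log W_n$.
\item[(c)] If $\nu$ is uniform, then $W_n\ge T^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $\theta'$ from $\theta$ by capping $a$ and $u$ at $\ell$ and then increasing each by at most $1/T$. Any success probability changed by the cap stays at least $1-1/T$. The increase adds at most $t_n/T\le1$ to $\sum_i(a+uk_i)$. Since $n\le T/2$, we get
\[
 L_n(\theta')\ge L_n(\theta)/(2e),\qquad V_n(\theta')\ge V_n(\theta)-3.
\]
We can choose $\theta'$ from a fixed grid with at most $T^3$ points. The Hellinger affinity of Bernoulli laws with means $p,p'$ is at most $e^{-(p-p')^2/2}$. Hence $\sqrt{L_n(\theta')}\,e^{V_n(\theta')/2}$ is a supermartingale. Ville's inequality at level $T^4$ and a union bound give (a).

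For (b), note that $\pi_n(L_n\le W_n/T^2)\le T^{-2}$. Apply \eqref{eq:compare}, sum over $n\le T$, and use (a). For (c), take $\theta=\theta^*$ above. The resulting points $\theta'$ fill a square of $\bar\Pi$-measure at least $cT^{-4}$.
\end{proof}

\section{Main Results -- Regret Bounds}
\label{sec:main}

The hard user for a flat prior hardly reacts to recommendations at all, and accepts them slightly more often than is needed to beat the subsidy.

\begin{theorem}[Main Result -- lower bound]
\label{thm:lower}
There is a constant $\kappa$ such that the following holds for every flat prior. Let
\[
 N=\bigl\lceil(\log T)^{4/3}(\log\log T)^{\kappa}\bigr\rceil,\qquad\epsilon=N^{-1/2},
\]
and let $\rho^*=\lambda+\epsilon$ and $0\le q^*\le T^{-2}$. The optimal policy makes $\lfloor T/2\rfloor$ recommendations, while TS satisfies $\prob{Q_T<N}\to1$ as $T\to\infty$. Moreover,
\[
 R_T(\theta^*)=\frac{(1-o(1))\,T}{2(\log T)^{2/3}(\log\log T)^{\kappa/2}} .
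\]
\end{theorem}

\begin{theorem}[Matching upper bound]
\label{thm:upper}
For every flat prior, TS satisfies
\[
 \sup_{\theta^*\in[0,1]^2}R_T(\theta^*)\le CT\left(\frac{\log\log T}{\log T}\right)^{2/3}.
\]
\end{theorem}

\noindent\emph{Discussion.} The exponent can be guessed as follows. After $n\le\epsilon^{-2}$ responses, a good fraction of the draws have $\lambda-\rho$ of order $n^{-1/2}$. Their recovery rate is roughly $1/t_n$, so by Lemma~\ref{lem:wait} they wait roughly $n^{-1/4}t_n$ steps. Hence $\log t_n$ grows like $n^{3/4}$. The horizon ends after about $(\log T)^{4/3}$ responses, which cannot reveal an advantage smaller than $(\log T)^{-2/3}$.

The difficulty in the lower bound is that lucky responses can make the posterior settle on a wrong value of $q$, and the waits then stop growing. We bound the total length of these pauses with one martingale for each scale of $q$. For the upper bound we must show, for every user, that draws near the truth keep appearing. Log-concavity provides this.

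The lower bound does not depend on having a continuous prior, or on a true model at the boundary.

\begin{corollary}
\label{cor:grid}
Fix a large $T$. For all sufficiently large $m$, TS with the uniform prior on $\{1/m,\ldots,(m-1)/m\}^2$ has regret at least $\epsilon T/4$ at some grid point whose unique optimal wait is $1$.
\end{corollary}

\begin{proof}
There are finitely many sequences of actions and responses up to time $T$. Their likelihoods are polynomials in $\theta$, and $\min(k(\theta),T)$ is continuous almost everywhere. As $m\to\infty$, the action probabilities after each such sequence therefore converge to those for the continuous uniform prior. Take grid points with $q^*\to0$ and $\rho^*\to\lambda+\epsilon$. Their unique optimal wait is eventually $1$, and their regret converges to the value in Theorem~\ref{thm:lower} for $q^*=0$.
\end{proof}

These grids satisfy \cite[Assumption 1]{MGM16}. There is no conflict with the bounds proved there, which count epochs and have constants that depend on the instance. The corollary shows that those bounds have no version of the form $O(T^{1-c})$ that is uniform over the parameter set.

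One may try to repair the algorithm by making slow recovery less likely under the prior. This has limited effect.

\begin{theorem}[General priors on the recovery rate]
\label{thm:prior}
Let Assumption~\ref{ass:prior} hold, and let $\log T\le H\le T^{3/4}$.
\begin{enumerate}
\item[(a)] If $\nu(q\le H/T)\ge e^{-H}$, then some user with $q^*=0$ has $R_T(\theta^*)\ge cT/(\sqrt H\log^2T)$.
\item[(b)] Otherwise, the user with $q^*=\rho^*=0$ has $R_T(\theta^*)\ge c\lfloor H/(4\log T)\rfloor$.
\end{enumerate}
In particular, the choice $H=(T/\log T)^{2/3}$ gives
\[
 \sup_{\theta^*\in[0,1]^2}R_T(\theta^*)\ge\frac{c\,T^{2/3}}{(\log T)^{5/3}} .
\]
\end{theorem}

\noindent\emph{Discussion.} The constants do not depend on $\nu$, which may be discrete and may be chosen with knowledge of $T$. Both users lie in the support of the prior whenever $0$ lies in the support of $\nu$. If $\nu$ is fixed and $\nu(q\le x)$ is at least a power of $x$ near zero, as for any Beta distribution, we can take $H$ of order $\log T$. The regret is then $\Omega(T/(\log T)^{5/2})$.

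Finally we check that the model itself is easy to learn. We use optimistic maximum likelihood, as in \cite{LCSJ22}. Let $\mathcal C_n$ be the set of models whose likelihood after $n$ epochs is at least $T^{-9}$ times the maximum. In epoch $n$, choose $(\theta_n,k_n)$ to maximize $h_\theta(k)$ over $\mathcal C_{n-1}\times\{1,\ldots,T\}$.

\begin{proposition}
\label{prop:opt}
This algorithm has $R_T(\theta^*)\le C\sqrt T\log T$ for all $\theta^*\in[0,1]^2$.
\end{proposition}

An optimistic model prescribes a long wait only when the true gain is correspondingly small. A posterior draw offers no such protection.

\section{Discussion and Directions}
\label{sec:discussion}

For flat priors, we have determined the worst-case regret of the algorithm of \cite{MGM16} up to a power of $\log\log T$. The results are asymptotic, we have not optimized the constants, and the hard user depends on $T$, as is usual for minimax bounds.

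We do not know the exact power of $\log\log T$, or whether some prior satisfying Assumption~\ref{ass:prior} attains $T^{2/3+o(1)}$. Theorem~\ref{thm:prior} also leaves room for priors that strongly couple $q$ and $\rho$. A natural candidate weights each model by $1/(k(\theta)+1)$, so that long waits are drawn less often in proportion to their length. It would be interesting to know whether this restores square-root regret.

\appendix

Throughout the appendix, $J=\lceil\log_2(T+1)\rceil+1$.

\subsection{Preliminary Results Towards Proving Theorems~\ref{thm:lower} and~\ref{thm:upper}}
\label{app:prelim}

Let the prior be flat. We first bound the growth of the waits from above. Both theorems use this bound.

\begin{lemma}
\label{lem:growth}
Suppose $\rho^*=\lambda+\Delta$ with $\Delta>0$. For every $q^*$ and every $n\ge1$,
\[
 \E\log(1+t_n)\le C\min(n^{3/4},\Delta^{-3/2})\log(n+1).
\]
\end{lemma}

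\begin{proof}
We bound the expected increment of $\log(1+t_n)$ in epoch $n+1$. By \eqref{eq:compare}, at the cost of a factor $M^2$, we may suppose that the draw $\theta$ has law $\pi_n$. Put $k=k(\theta)$ and
\[
 r=\frac{k\,1_{\{k\ge2\}}}{1+t_n},\qquad y=u(1+t_n).
\]
The increment is at most $2/(n+1)+\log(1+r)$.

Generate $u$, and then $a$ given $u$, from two independent uniform variables by their quantile functions. By Lemma~\ref{lem:shape}, this gives a coupling with $y\ge X$ and $a\ge A_n-y/\bar S_n$. Here $X$ is a standard exponential variable independent of $A_n$ and $\mathcal F_n$. Also $u\le y/\bar S_n$. When $k\ge2$, Lemma~\ref{lem:wait}(a) therefore gives
\[
 r^2y^2\le C\bigl(b-A_n+2y/\bar S_n\bigr).
\]
It follows that
\begin{equation}
 r\le\frac{C\sqrt{(b-A_n)_+}}{X}+\frac{C}{\sqrt{\bar S_nX}} .
 \label{eq:r1}
\end{equation}
If $A_n\ge b+\Delta/2$ and $r>0$, the same inequality forces $y\ge\bar S_n\Delta/4$ and $r^2\le C/(\bar S_ny)$. Thus
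\begin{equation}
 r\le C/(\bar S_n\sqrt\Delta)\quad\text{when }A_n\ge b+\Delta/2.
 \label{eq:r2}
\end{equation}

Now $S_n\succeq\mathrm{Bin}(n,\rho^*)$, so $\E[1/\bar S_n]\le C/(n+1)$. Given $S_n$, the probability that $1-e^{-A_n}\le p$ equals the probability that a $\mathrm{Bin}(n+1,p)$ variable exceeds $S_n$. Hoeffding's inequality then gives
\[
 \prob{1-e^{-A_n}\le\rho^*-x}\le2e^{-nx^2/2}.
\]
Consequently,
\begin{gather*}
 \prob{A_n<b+\Delta/2}\le2e^{-n\Delta^2/8},\\
 \E\sqrt{(b-A_n)_+}\le C(n+1)^{-1/4}e^{-n\Delta^2/2}.
\end{gather*}
We also have $\E X^{-1/2}<\infty$ and, for $x>0$,
\begin{align*}
 \E\log(1+x/X)&\le2x+x\log(1+1/x)\\
 &\le Cx\log(n+2)+1/(n+1).
\end{align*}

With these estimates, \eqref{eq:r1} bounds the expected increment by $C(n+1)^{-1/4}\log(n+2)$. Alternatively, use \eqref{eq:r2} where it applies and \eqref{eq:r1} elsewhere, with the Cauchy--Schwarz inequality for the last term of \eqref{eq:r1}. This gives the bound
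\[
 \frac{Ce^{-cn\Delta^2}\log(n+2)}{(n+1)^{1/4}}+\frac{C}{(n+1)\sqrt\Delta}.
\]
Summing each of the two bounds over epochs proves the lemma.
\end{proof}

Next we introduce a process for each scale of $u$. Let $I_0=[0,\infty)$ and $I_j=[0,2^{-j}]$ for $j\ge1$. Define
\begin{gather*}
 w_n(u)=\int_0^\infty e^{-a-u}L_n(a,u)\,da=W_nm_n(u),\\
 Z_n^j=2^j\int_{I_j}w_n(u)\,du .
\end{gather*}
If $0<f^*(k)<1$ for all $k$, each $Z^j$ is a positive martingale with $Z_0^j\le1$. The \emph{scale} $j_n$ is the largest $j$ with $v_n\in I_j$. For $j=j_n$ we have $\pi_n(u\in I_j)\ge1/2$, and
\begin{equation}
 v_n>2^{-j-1},\quad W_n\le2^{1-j}Z_n^j,\quad 1+t_n>2^{j-1}.
 \label{eq:scale}
\end{equation}
The last inequality holds because $v_n\ge(\log 2)/(1+t_n)$ by Lemma~\ref{lem:shape}(b). In particular, $j_n\le J$ whenever $t_n\le T$.

\subsection{Proof of Theorem~\ref{thm:lower}}

First let $q^*=0$, so that the responses are i.i.d.\ with mean $\rho^*$. In this proof $x\lesssim y$ means that $x\le(\log N)^Cy$ for large $T$, with $C$ independent of $\kappa$. We will show that $\prob{t_N\le T}\to0$.

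\emph{Step 1: the likelihood near $u=0$.}
Call $n\le N$ \emph{regular} if $|S_i-\rho^*i|\le2\sqrt{i\log\log N}$ for all $i\le n$. Hoeffding's maximal inequality on dyadic blocks shows that $N$ is regular with probability $1-o(1)$. We claim that for regular $n$,
\begin{gather}
 w_n(u)\lesssim(n+1)^{-1/2}\quad\text{if }ut_n\le1,\label{eq:wup}\\
 w_n(0)\,\prob{A_n\le b-\epsilon\mid\mathcal F_n}\gtrsim\epsilon.\label{eq:wlow}
\end{gather}
Both are clear for $n=0$. For $n\ge1$, put $p=S_n/n$ and let $D$ be the Bernoulli KL divergence. Then
\[
 L_n(a,0)=\exp\bigl(nD(p\|\rho^*)-nD(p\|\rho)\bigr),
\]
and $2(p-\rho)^2\le D(p\|\rho)\le(p-\rho)^2/(\rho(1-\rho))$.

The left side of \eqref{eq:wlow} equals $\int_0^{b-\epsilon}e^{-a}L_n(a,0)\,da$. For $a\in[b-2\epsilon,b-\epsilon]$ we have $|\rho-\rho^*|\le3\epsilon$, so $nD(p\|\rho)\le C\log\log N$. This proves \eqref{eq:wlow}.

Similarly $L_n(a,0)\lesssim e^{-2n(p-\rho)^2}$, and integrating over $\rho$ gives \eqref{eq:wup} at $u=0$. For $ut_n\le1$, put $d=1/\bar S_n$. By concavity, the product over successes in \eqref{eq:posterior} is at most $(1-e^{-a-d})^{S_n}$. Shifting $a$ by $d$ gives $w_n(u)\le e^{(n+1)d}w_n(0)$. Regularity implies $(n+1)d\le C\log\log N$, which proves \eqref{eq:wup}.

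\emph{Step 2: a long wait can halve the current martingale.}
Let $n$ be regular and let $j=j_n$. Put $s=(1-\lambda)/16$, so that $1-\rho^*\ge8s$. Choose a constant $K\ge2$ with $e^{-sK/2}\le s$. Suppose that $k_{n+1}\ge K2^j$ and $Y_{n+1}=0$. By Lemma~\ref{lem:shape}(c) and \eqref{eq:scale},
\begin{align*}
 \frac{Z_{n+1}^j}{Z_n^j}&=\frac{\E_{\pi_n}[e^{-a-uk_{n+1}}\mid u\in I_j]}{1-\rho^*}\\
 &\le\frac{2(s+e^{-sv_nk_{n+1}})}{8s}\le\frac12 .
\end{align*}

By Lemma~\ref{lem:wait}(b), a draw with $a\le b-\epsilon$ has $uk(\theta)\ge\sqrt\epsilon$. So its wait is at least $K2^j$ if $u\le u_0:=\sqrt\epsilon\,2^{-j}/K$. Note that $u_0\le v_n$. By Lemma~\ref{lem:shape}(a) and (c), such draws have $\pi_n$-probability at least
\[
 u_0\,\frac{w_n(0)}{2W_n}\,\prob{A_n\le b-\epsilon\mid\mathcal F_n}.
\]
Using \eqref{eq:compare}, \eqref{eq:scale} and \eqref{eq:wlow}, we obtain
\begin{equation}
 \prob{Z_{n+1}^j\le Z_n^j/2\mid\mathcal F_n}\gtrsim\epsilon^{3/2}/Z_n^j .
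 \label{eq:halve}
\end{equation}

\emph{Step 3: the number of epochs at one scale.}
Call $n\in\{0,\ldots,N-1\}$ \emph{counted} if $n$ is regular, $t_n\le T$ and $Z_n^{j_n}\le N^2$. Let $\eta=1/\log N$ and $\phi(z)=z^{1-\eta}$. Since $\phi$ is concave, $\phi(Z^j)$ is a supermartingale. On $[0,z/2]$, the tangent to $\phi$ at $z$ exceeds $\phi$ by at least
\[
 \phi(z)(1+\eta-2^\eta)/2\ge c\eta\phi(z).
\]
Also $\phi(z)/z\ge e^{-2}$ for $z\le N^2$. So by \eqref{eq:halve}, at each counted $n$ with $j_n=j$, the conditional expected decrease of $\phi(Z^j)$ is $\gtrsim\epsilon^{3/2}$.

Let $\tau_j$ be the first $n$ with $1+t_n>2^{j-1}$. By \eqref{eq:scale}, scale $j$ does not occur before $\tau_j$. It has no counted index unless $\tau_j$ is regular and less than $N$. In that case
\[
 Z_{\tau_j}^j\lesssim(\tau_j+1)^{-1/2}.
\]
For $j=0$ this holds because $\tau_0=0$. For $j\ge1$, apply \eqref{eq:wup} at $n=\tau_j-1$, and note that one response multiplies $L_n$ by at most a constant. Since $N^\eta=e$, the same bound holds for $\phi(Z^j_{\tau_j})$. The total expected decrease of a nonnegative supermartingale is at most its starting value. Starting at $\tau_j$, we get
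\begin{equation}
 \E\,\#\{\text{counted }n:j_n=j\}\lesssim\epsilon^{-3/2}\,\E(\tau_j+1)^{-1/2}.
 \label{eq:perscale}
\end{equation}

\emph{Step 4: summing over scales.}
At most $2+\log_2(1+t_n)$ indices $j$ have $\tau_j\le n$. Group the values $\tau_j\le J^{4/3}$ dyadically and apply Lemma~\ref{lem:growth}. This gives
\begin{align*}
 \sum_{j=0}^J\E(\tau_j+1)^{-1/2}
 &\le\frac{J+1}{J^{2/3}}+C\!\!\sum_{1\le2^i\le2J^{4/3}}\!\!(i+1)2^{i/4}\\
 &\lesssim\ell^{1/3}.
\end{align*}
By \eqref{eq:perscale}, the expected number of counted indices is $\lesssim N^{3/4}\ell^{1/3}$.

By Ville's inequality, some $Z^j$ with $j\le J$ exceeds $N^2$ with probability at most $(J+1)/N^2=o(1)$. So, outside an event of probability $o(1)$, the inequality $t_N\le T$ implies that all $N$ indices are counted. Markov's inequality gives
\[
 \prob{t_N\le T}\le o(1)+(\log N)^CN^{-1/4}\ell^{1/3}.
\]
This tends to zero if $\kappa>4C$. Hence $\prob{Q_T<N}\to1$ and $\E Q_T=o(T)$. The wait $1$ is optimal and $g^*=\epsilon/2$, so $R_T=\epsilon(T/2-\E Q_T)=(1-o(1))\epsilon T/2$.

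Now let $0<q^*\le T^{-2}$. The wait $1$ is still optimal, and $f^*(k)$ changes by at most $q^*k$. The process up to time $T$ can thus be coupled to the one above with failure probability at most $1/T$, and the regret changes by $O(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\delta=1/\ell$, $\epsilon_0=(\ell^{-1}\log\ell)^{2/3}$ and $n_0=\lceil\ell^{42}\rceil$. Call a wait $k$ \emph{good} if $h^*(k)\ge g^*-\delta$.

\begin{lemma}
\label{lem:burnin}
Suppose $g^*\ge\delta$. With probability at least $1-C\delta$, either $t_{n_0}>T$ or at least $\ell^5$ of the first $n_0$ waits are good.
\end{lemma}

\begin{proof}
First suppose that $1-f^*(1)\le\ell^{-7}$. By Lemma~\ref{lem:wait}(c), the wait $1$ is optimal. With probability at least $1-2\delta$, the first $\lceil\ell^6\rceil$ responses all equal $1$. While this holds, the likelihood increases with $\rho$, so $\pi_n(\rho\ge(2+\lambda)/3)\ge(1-\lambda)/3$. Such a draw has wait $1$, and the Chernoff bound completes this case.

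Now suppose that $e^{-a^*-u^*}=1-f^*(1)>\ell^{-7}$. We work in the $(a,u)$ quadrant. Let
\[
 G=\{\theta:|a-a^*|\le\delta/2,\ |u-u^*|\le\delta/2\}.
\]
On $G$ we have $|h_\theta(k)-h^*(k)|\le\delta/2$ for all $k$, so every draw in $G$ gives a good wait. We will bound $\pi_n(G)$ from below.

Put $s=\ell^{-23}$, and consider the two points
\[
 \theta^{(1)}=(a^*+s,u^*),\qquad\theta^{(2)}=(a^*,(1+s)u^*)
\]
of $G$. Increasing $a+uk$ from its true value by $x\ge0$ produces a response law at $\chi^2$-divergence at most $(1-f^*(k))x^2/f^*(k)$. We have $f^*(k)\ge\max(\rho^*,q^*)\ge g^*\ge\delta$ and $(1-f^*(k))(u^*k)^2\le1$. So for both points the divergence is at most $\ell s^2$, whatever the wait. Hence
\[
 \E\bigl(L_{n_0}(\theta^{(i)})-1\bigr)^2\le e^{n_0\ell s^2}-1\le C\ell^{-3}.
\]
Apply Doob's inequality, Ville's inequality and Lemma~\ref{lem:lik}(a). With probability at least $1-C\delta$, every $n\le n_0$ with $t_n\le T$ satisfies
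\begin{equation}
\begin{gathered}
 L_n(\theta^{(1)})\ge1/2,\qquad L_n(\theta^{(2)})\ge1/2,\\
 \max_{j\le J}Z_n^j\le\ell^2,\qquad\sup_\theta L_n(\theta)\le T^9 .
\end{gathered}
\label{eq:nice}
\end{equation}

We claim that \eqref{eq:nice} and $t_n\le T$ imply $\pi_n(G)\ge c\ell^{-36}$. We may assume $\pi_n(G)<1/4$. Put $v=\min(v_n,1)$, so that $W_n\le4\ell^2v$ by \eqref{eq:scale}. The set where $L_n<e^{(a+u)/2}W_n/20$ has $\pi_n$-measure at most $1/5$. Since $\frac14+\frac12+\frac15<1$, there is a point $\theta'=(a',u')\notin G$ with
\[
 u'\ge v_n,\qquad L_n(\theta')\ge e^{(a'+u')/2}W_n/20 .
\]
Lemma~\ref{lem:lik}(c) and \eqref{eq:nice} give $L_n(\theta')\ge T^{-6}$ and $a'+u'\le30\ell$. Thus $\theta^{(3)}=\theta^*+\ell^{-3}(\theta'-\theta^*)$ lies in $G$. As $\log L_n$ is concave and vanishes at $\theta^*$, we also have $L_n(\theta^{(3)})\ge1/2$.

The convex set $G\cap\{L_n\ge1/2\}$ contains $\theta^*$ and all three points $\theta^{(i)}$. Its area is therefore at least
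\[
 \tfrac12s\ell^{-3}\max\bigl(|u'-u^*|,\ u^*|a'-a^*|\bigr).
\]
The maximum is at least $\delta v/4$. Indeed, if $|u'-u^*|<\delta v/2$, then $u^*\ge v/2$, and $|a'-a^*|>\delta/2$ because $\theta'\notin G$. The density of $\bar\Pi$ on $G$ is at least $c\ell^{-7}$, so
\[
 \pi_n(G)\ge\frac{c\,\ell^{-7}\,s\,\ell^{-3}\,\delta v}{\ell^2v}=c\ell^{-36}.
\]
This proves the claim. Since $n_0\ell^{-36}\ge\ell^6$, the lemma follows from \eqref{eq:compare} and the Chernoff bound, stopped when $t_n>T$ or \eqref{eq:nice} fails.
\end{proof}

We turn to the theorem. Call a wait \emph{familiar} once it has been used at least $\ell^4$ times. By Lemma~\ref{lem:lik}, with probability at least $1-C/T$ we have $V_n(\theta_{n+1})\le16\ell$ whenever $t_n\le T$. On this event,
\begin{equation}
 |f_{\theta_{n+1}}(k)-f^*(k)|\le\delta\quad\text{for every familiar }k.
 \label{eq:familiar}
\end{equation}
Events of probability $C\delta$ contribute at most $C\delta T$ to the regret, so we may discard them.

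\emph{Case 1: $g^*\le\epsilon_0$.}
At most $\delta T$ completed epochs have a wait above $\ell$. At most $2\ell^5$ others have an unfamiliar wait. In all remaining epochs, \eqref{eq:familiar} gives $f^*(k_n)\ge f_{\theta_n}(k_n)-\delta\ge\lambda-\delta$. Hence $\mathcal R\le\epsilon_0T+2\delta T+2\ell^5$.

\emph{Case 2: $g^*>\epsilon_0$.}
We first show that the event $\{t_{n_0}>T^{2/3}\}$ contributes at most $C\epsilon_0T$. By Lemma~\ref{lem:wait}(c), either $\rho^*-\lambda\ge g^*$ or $q^*\ge g^*$.

If $\rho^*-\lambda\ge g^*$, then Lemma~\ref{lem:growth} and Markov's inequality bound the probability of the event by
\[
 C(g^*)^{-3/2}\,\frac{\log\ell}{\ell}=C\Bigl(\frac{\epsilon_0}{g^*}\Bigr)^{3/2}\le\frac{C\epsilon_0}{g^*}.
\]
Here $f^*\ge\lambda$, so $\mathcal R\le Tg^*$, and the contribution is at most $C\epsilon_0T$.

If $q^*\ge g^*$, put $x=\delta/n_0$. Let $\mathcal B$ be the set of models with $|\rho-\rho^*|\le x$ and $(1-x)q^*\le q\le q^*$. Then $\Pi(\mathcal B)\ge x^2\delta/M$. Since $1-(1-q)^k$ is concave in $q$ and vanishes at $0$, we have $|f_\theta-f^*|\le2x$ on $\mathcal B$. So the laws of the first $n_0$ epochs under $\theta\in\mathcal B$ and under $\theta^*$ are within $2\delta$ in total variation.

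When the true model is drawn from $\Pi$, each $\theta_n$ has law $\Pi$. By Lemma~\ref{lem:wait}(a), its wait then exceeds $\sqrt T$ with probability at most $MU/\sqrt T$. Under $\theta^*$ we therefore have
\[
 \prob{\max_{n\le n_0}k_n>\sqrt T}\le2\delta+\frac{n_0MU}{\Pi(\mathcal B)\sqrt T}\le3\delta .
\]
Outside this event, $t_{n_0}\le n_0(\sqrt T+1)\le T^{2/3}$.

We may now assume that $t_{n_0}\le T^{2/3}$ and that the conclusion of Lemma~\ref{lem:burnin} holds. Since $g^*\ge3\delta$ and $h^*(k)\le1/(k+1)$, there are at most $\ell$ good waits. So some good wait is familiar after $n_0$ epochs. By \eqref{eq:familiar}, every later draw up to time $T$ has $g(\theta_n)\ge g^*-2\delta\ge\delta$, and hence $k_n+1\le\ell$. If $k_n$ is familiar, then also $h^*(k_n)\ge g^*-3\delta$. The later epochs with unfamiliar waits take at most $2\ell^6$ steps. Thus
\begin{align*}
 \mathcal R&=\sum_{n\le Q_T}(k_n+1)\bigl(g^*-h^*(k_n)\bigr)+(T-t_{Q_T})g^*\\
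 &\le T^{2/3}+3\delta T+2\ell^6+\ell\le C\epsilon_0T .
\end{align*}
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:prior}}

\emph{Part (a).}
Let $C_1$ be a large constant, and put
\begin{gather*}
 B=\lceil C_1H\ell^3\rceil,\qquad N=JB,\qquad\epsilon=N^{-1/2},\\
 \alpha=\lambda/(4eM^2),\qquad\sigma=\alpha/(6J).
\end{gather*}
Take $q^*=0$ and $\rho^*=\lambda+\epsilon$. We show that $t_{2N}>T$ with probability at least $c$. This is enough, because $Q_T\le T/2$ and $N=o(T)$ then give
\[
 R_T=\epsilon\,\E[T/2-Q_T]\ge c\epsilon T\ge cT/(\sqrt H\ell^2).
\]

We use three events. For the first, consider models with $q\le H/T$ and $a^*\le a\le a^*+1/T$. They have $u\le2H/T$, so $L_n\ge e^{-2H-1}$ on them when $t_n\le T$. Hence $W_n\ge ce^{-3H}/T$. By Lemma~\ref{lem:lik}(b), with probability $1-o(1)$,
\begin{equation}
 V_n(\theta_{n+1})\le16H\quad\text{whenever }t_n\le T.
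 \label{eq:plausible}
\end{equation}

The second event is
\begin{equation}
 S_n+1\le\lambda(n+2)\quad\text{for }N\le n\le2N.
 \label{eq:unlucky}
\end{equation}
It has probability at least $c$. Indeed, $S_N-\rho^*N\le-4\sqrt N$ with probability at least $c$, by the central limit theorem. By Kolmogorov's inequality, the centered sum then moves by at most $\sqrt N$ during the next $N$ epochs with probability at least $3/4$.

For the third event, call the draw $\theta_{n+1}$ \emph{low} if $b-a\ge\xi_n(u)/(3N)$. When \eqref{eq:unlucky} holds at $n$, the mean $\mu$ of the Beta law in Lemma~\ref{lem:shape}(a) satisfies
\[
 1-\mu=\frac{n-S_n+1}{n+2-\xi_n(u)}\ge(1-\lambda)\,e^{\xi_n(u)/(n+2)}.
\]
So a draw with $\rho\le\mu$ is low. A variable with a log-concave density is at most its mean with probability at least $1/e$ \cite{LV07}. Hence, with conditional probability at least $4\alpha$, the draw is low and the response is $1$. Divide the epochs $N+1,\ldots,2N$ into $J$ blocks of length $B$. The third event is that $S_N\ge\alpha B$ and that every block has at least $2\alpha B$ low draws with response $1$. By the Chernoff bound, the probability that \eqref{eq:unlucky} holds and this event fails is $o(1)$.

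Thus all three events hold with probability at least $c$. Suppose that they hold and that $t_{2N}\le T$. We derive a contradiction.

Call a draw $\theta$ with wait $k$ \emph{bold} if $uk\ge\sigma$. For such a draw, every wait $k'\ge(1-\frac1{4U})k$ satisfies
\[
 a+uk'\ge b+\tfrac14\min(1,uk)\ge b+\sigma/4 .
\]
This follows from Lemma~\ref{lem:wait}(b), using $k'\ge k$ if $k=1$ and $uk\le U$ if $k\ge2$. Since $\epsilon=o(\sigma)$, we get $f_\theta(k')-f^*(k')\ge c\sigma$. Partition $\{1,\ldots,T\}$ into at most $C\ell$ classes, within each of which all ratios are at least $1-\frac1{4U}$. By \eqref{eq:plausible}, a bold draw has its wait in a class that was used at most $CH/\sigma^2$ times before. So at most $CH\ell^3$ of the first $2N$ draws are bold. We choose $C_1$ so that this is at most $\alpha B$.

We now show by induction that, after $i$ blocks, at least $\alpha B$ epochs have had response $1$ and a wait of at least $2^i$. For $i=0$ this says $S_N\ge\alpha B$. Suppose it holds for $i$. Throughout the next block $\xi_n(u)\ge\frac12\alpha B\min(1,u2^i)$, so a low draw has $b-a\ge\sigma\min(1,u2^i)$. If that draw is not bold, Lemma~\ref{lem:wait}(b) gives
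\[
 2\sigma\min(1,u2^i)\le(uk)^2\le\sigma uk .
\]
As $uk<1$, this forces $k\ge2^{i+1}$. The block has at least $\alpha B$ draws that are low, are not bold and have response $1$. This completes the induction.

Taking $i=J$ gives a wait longer than $T$ among the first $2N$ epochs, which is the required contradiction.

\emph{Part (b).}
For $q^*=\rho^*=0$, all responses are $0$ and $R_T=\lambda\E Q_T$. The law of $u$ under $\pi_n$ is proportional to $e^{-F_nu}\nu(du)$, where $F_n=\sum_{i\le n}k_i$. Let
\[
 \Phi_n=\int_{u\le U}e^{-F_nu}\,\nu(du).
\]
Assumption~\ref{ass:prior} gives $\Phi_0\ge1/M$. If $k_{n+1}=1$, then $\Phi_{n+1}\ge e^{-U}\Phi_n$. Otherwise the drawn value $u_{n+1}$ satisfies $u_{n+1}k_{n+1}\le U$, so
\[
 \Phi_{n+1}\ge e^{-U}\pi_n(u\le u_{n+1})\,\Phi_n .
\]
By \eqref{eq:compare}, the factor $\pi_n(u\le u_{n+1})$ is below $T^{-2}$ with probability at most $M^2T^{-2}$. Put $n_1=\lfloor H/(4\ell)\rfloor$. With probability $1-o(1)$, all $n\le n_1$ satisfy $\Phi_n\ge T^{-3n}/M$, and therefore
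\[
 \pi_n(u\le H/T)\le e^{-H}/\Phi_n\le Me^{-H/4}.
\]
So, with probability $1-o(1)$, each of the first $n_1$ draws has $u>H/T$ and a wait of at most $UT/H$. Then $t_{n_1}\le T$, and $R_T\ge\lambda n_1/2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:opt}}

We work on the event of Lemma~\ref{lem:lik}(a), whose complement contributes at most $2$. For every $n\le Q_T+1$ we have $\theta^*\in\mathcal C_{n-1}$ and $V_{n-1}(\theta_n)\le18\ell$. Hence
\[
 h_{\theta_n}(k_n)\ge\max_{k\le T}h^*(k)\ge g^*-2/T .
\]
The unfinished epoch has $(k_n+1)h_{\theta_n}(k_n)\le1$. So \eqref{eq:regret} gives
\[
 \mathcal R\le3+\sum_{n\le Q_T}e_n,\qquad e_n=\bigl(f_{\theta_n}(k_n)-f^*(k_n)\bigr)_+ .
\]

Let group $j$ consist of the epochs $n\le Q_T$ with $e_n>0$ and $2^j\le k_n<2^{j+1}$. We claim that $\sum e_n^2\le C\ell^2$ in each group. In group $0$ all waits equal $1$, so the $i$th epoch has $e_n^2\le18\ell/(i-1)$ for $i\ge2$. This proves the claim there.

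For $j\ge1$ we use the elliptical potential argument of linear bandits \cite{APS11}. For $n$ in the group, put
\[
 x_n=(1,2^{-j}k_n),\qquad d_n=\bigl(a_n-a^*,\,2^j(u_n-u^*)\bigr).
\]
Lemma~\ref{lem:wait}(a) and $e_n>0$ give $a^*+u^*k_n<a_n+u_nk_n\le U$. So $|d_n|\le2U$, and $a+uk\le2U$ for both models at every wait of the group. For each $i$ in the group, $|f_{\theta_n}(k_i)-f^*(k_i)|$ therefore lies between $e^{-2U}|\langle d_n,x_i\rangle|$ and $|\langle d_n,x_i\rangle|$.

Let $\Gamma_n=I+\sum x_ix_i^{\top}$, with the sum over $i\le n$ in the group. Then $d_n^{\top}\Gamma_nd_n\le C+CV_{n-1}(\theta_n)\le C\ell$, and
\[
 e_n^2\le C\ell\,x_n^{\top}\Gamma_n^{-1}x_n\le C\ell\log\frac{\det\Gamma_n}{\det\Gamma_{n-1}} .
\]
The logarithms sum to at most $C\ell$, which proves the claim.

Group $j$ has at most $2^{-j}T$ epochs. By the Cauchy--Schwarz inequality,
\[
 \sum_{n\le Q_T}e_n\le\sum_{j\ge0}C\ell\sqrt{2^{-j}T}\le C\ell\sqrt T .
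\]
This completes the proof. \hfill$\square$

\end{document}
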